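# Limits of second-order sufficient conditions using tangent sets: a rank dichotomy for the semidefinite cone and sharp orders of contact

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vector optimization; Firm solution; Second-order tangent set; Envelope-like effect; Semidefinite cone

**Abstract.** We study when first and second-order tangent sets of a closed convex constraint set in finite dimensions justify the envelope-like term in sufficient optimality conditions. Suppose that the set has the same tangent sets as the positive semidefinite cone at a nonzero matrix of corank at least two. We prove that the term is then valid for every multiplier of rank at least two. For each multiplier of rank one, an explicit semialgebraic cone shows that no positive fraction of the term is valid in general. Contact $o(t^{5/2})$ with the semidefinite cone along parabolas restores validity, whereas contact $O(t^{5/2})$ does not. For an arbitrary contingent cone and multiplier, the sharp worst-case order of contact with a class of regular model sets is shown to be $o(t^3/\mu(t))$, where $\mu$ is an error bound modulus of the multiplier.

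## 1. Introduction

Second-order optimality conditions for nonpolyhedral constraints contain a term that measures the curvature of the constraint set. This envelope-like term was discovered by Kawasaki [9] and developed by Cominetti [6] and Penot [14]. It was carried over to nonsmooth vector optimization by Gutiérrez–Jiménez–Novo [8] and Tuan [18], among others. The problem treated in [18] is

$$\min f(x),\quad \text{s.t. } x\in S,\quad g(x)\in -K,\quad h(x)=0. \tag{P}$$

Here $f:X\to Y$, $g:X\to Z$, $h:X\to W$, $S\subset X$, and $Y$ is ordered by a closed convex cone $C$. Throughout this paper the spaces are Euclidean and $K\subset Z$ is closed and convex. The conditions of [18] describe sets through tangent cones and second-order tangent sets of indices 0 and 1. We ask how much any sufficient condition can deduce from this information.

It has long been known that the envelope-like term cannot be put into a sufficient condition without some hypothesis. Bonnans–Cominetti–Shapiro [3] assumed outer second-order regularity; see also [4,7]. Mohammadi–Mordukhovich–Sarabi [12] used the weaker parabolic regularity of Rockafellar–Wets [15]. Christof–Wachsmuth [5] and Benko et al. [2] replaced the term by a second subderivative of the indicator function. These approaches require information on $K$ beyond its tangent sets. Penot [14] and Ouyang–Ye–Zhang [13] used tangent sets only, but required an additional strict inequality on the asymptotic second-order cone.

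Call two closed convex sets *twins* at a point if all their tangent sets listed in [18] coincide there. Call a set *exact* for a multiplier if the lower semicontinuous hull of the envelope-like term equals the second subderivative. Exactness is precisely what makes the corresponding sufficient condition valid (Theorem 3.1). Our main results are the following.

1. At a nonzero matrix of corank at least two, every twin of the semidefinite cone is exact for all multipliers of rank at least two (Theorem 5.1). Neither regularity nor strict complementarity is assumed.
2. At such a matrix, each multiplier of rank one admits a semialgebraic twin whose second subderivative vanishes on the whole critical cone. Contact $o(t^{5/2})$ along parabolas forces exactness, and $O(t^{5/2})$ does not (Theorem 5.2).
3. For every contingent cone and multiplier, we find the sharp worst-case order of contact with a model set (Definition 4.1) that forces exactness. Parabolic derivability alone suffices if and only if the multiplier satisfies a linear error bound. For a semialgebraic contingent cone, this holds for all multipliers if and only if the cone is polyhedral (Corollary 4.1).

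In particular, there is a quadratic program over $3\times3$ semidefinite matrices with a firm solution that no criterion can certify if it is valid for all closed convex constraint sets and sees them only through these tangent sets (Example 5.1). To our knowledge, the rank dichotomy and these orders of contact are new.

The paper proceeds as follows. Section 2 fixes the terminology. Section 3 relates exactness to sufficient conditions for (P). Orders of contact are studied in Section 4, and semidefinite constraints in Section 5.

## 2. Preliminaries and auxiliary results

We write $d(z,K)$ for the distance from $z$ to $K$, $\operatorname{ri}$ for the relative interior, and $T^*$ for the positive polar of a cone $T$.

A feasible point $x_0$ is a *local weak solution* of (P) if $f(x)-f(x_0)\notin-\operatorname{int}C$ for feasible $x$ near $x_0$. It is a *local firm solution of order 2* if, for some $c>0$, we have $d(f(x)-f(x_0),-C)\ge c\|x-x_0\|^2$ for such $x$.

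The following is Definition 2.1 of [18], written with set limits.

**Definition 2.1.** Let $z_0\in K$, $u\in Z$ and $\gamma\in\{0,1\}$.

(a) The contingent cone $T(K,z_0)$ is the upper limit of $(K-z_0)/t$ as $t\to0^+$. The cone $IT(K,z_0)$ consists of the points having a neighborhood that is eventually contained in these sets.

(b) Put $K_{t,s}=2(K-z_0-tu)/(ts)$, and let $(t,s)\to(0^+,0^+)$ with $t/s\to\gamma$. The upper and lower limits of $K_{t,s}$ are $T^2_\gamma(K,z_0,u)$ and $A^2_\gamma(K,z_0,u)$. The set $IT^2_\gamma(K,z_0,u)$ consists of the points having a neighborhood that is eventually contained in $K_{t,s}$.

For $\gamma=1$ one may take $s=t$. Since $K$ is convex, $(K-z_0)/t$ is contained in $T(K,z_0)$ and converges to it. We compare sets on the parabolic regions

$$\Omega_t(u,M)=\{z:\|z-z_0-tu\|\le Mt^2\}.$$

**Definition 2.2.** Let $K$ and $K_0$ be closed convex sets containing $z_0$.

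(a) $K$ is *parabolically derivable* if $A^2_1(K,z_0,u)=T^2_1(K,z_0,u)\ne\emptyset$ for all $u\in T(K,z_0)$.

(b) $K$ and $K_0$ are *twins* if all their sets in Definition 2.1 coincide, for all $u$ and $\gamma$.

(c) $K$ and $K_0$ have *contact* $O(\omega(t))$ if they have the same contingent cone $T$ at $z_0$ and, for each $u\in T\setminus\{0\}$ and $M>0$,

$$\sup_{z\in K\cap\Omega_t(u,M)}d(z,K_0)+\sup_{z\in K_0\cap\Omega_t(u,M)}d(z,K)=O(\omega(t))\quad\text{as }t\to0^+.$$

Here $\sup\emptyset=0$, and no uniformity in $u$ or $M$ is required. Contact $o(\omega(t))$ is defined likewise.

**Proposition 2.1.** *If $K_0$ is parabolically derivable and $K$ has contact $o(t^2)$ with $K_0$, then $K$ and $K_0$ are twins.*

**Proof.** For $u\notin T$ all second-order sets are empty. For $u=0$ the sets $T^2_\gamma$ and $A^2_\gamma$ equal $T$. Let $u\in T\setminus\{0\}$. The contact assumption gives equality of the sets $T_1^2$ and of the sets $A_1^2$. In particular, $d(z_0+tu,K)=O(t^2)$.

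For index 0, the inclusion $K-z_0\subset T$ gives $T_0^2\subset\operatorname{cl}(T-\mathbb R_+u)$. Conversely, let $w=v-\lambda u$ with $v\in T$ and $\lambda\ge0$. The point $z_0+tu+\frac12tsw$ is the midpoint of $z_0+t(2-\lambda s)u$ and $z_0+tsv$. Both are at distance $o(ts)$ from $K$ when $t/s\to0$. Hence $A_0^2=T_0^2=\operatorname{cl}(T-\mathbb R_+u)$, and the same holds for $K_0$.

Finally, a compact subset of the interior of the lower limit of a sequence of convex sets is eventually contained in these sets [15, Proposition 4.15]. Thus $IT=\operatorname{int}T$ and $IT^2_\gamma=\operatorname{int}A^2_\gamma$ for both $K$ and $K_0$. □

## 3. The envelope-like term and sufficient optimality conditions

Let $T=T(K,z_0)$ and $a\in T^*$. Put $F=T\cap a^\perp$ and $L=\operatorname{span}F$. For $u$ in the critical cone $F$, define

$$p_K(a,u)=\inf_{w\in T_1^2(K,z_0,u)}\langle a,w\rangle,\qquad q_K(a,u)=\liminf_{\substack{t\to0^+,\ v\to u\\ z_0+tv\in K}}\frac{2\langle a,v\rangle}{t}.$$

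Thus $p_K$ is the envelope-like term, and $q_K$ is the second subderivative of the indicator function of $K$ at $z_0$ for $-a$. Let $\bar p_K(a,\cdot)$ be the lower semicontinuous hull of $p_K(a,\cdot)$ on $F$. These functions are positively homogeneous of degree two in $u$. As $q_K(a,\cdot)$ is lower semicontinuous,

$$0\le q_K\le\bar p_K\le p_K.$$

Twins have the same $p_K$ and $\bar p_K$.

**Definition 3.1.** $K$ is *exact* for $a$ if $q_K(a,\cdot)=\bar p_K(a,\cdot)$ on $F$.

For parabolically derivable sets, parabolic regularity for $-a$ is equivalent to $q_K(a,\cdot)=p_K(a,\cdot)$ [12, Theorem 3.3]. The two notions therefore agree for such sets when $p_K(a,\cdot)$ is lower semicontinuous.

We call $(t_k,u_k)$ *admissible*, with *direction* $u$ and *cost* $c\in\mathbb R$, if

$$t_k\to0^+,\qquad u_k\to u,\qquad z_0+t_ku_k\in K,\qquad 2\langle a,u_k\rangle/t_k\to c.$$

Then $u\in F$. When finite, $q_K(a,u)$ is the least cost in direction $u$.

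**Lemma 3.1.** *Let $K$ be parabolically derivable.*

(i) *If $(t_k,u_k)$ is admissible with direction $u\in\operatorname{ri}F$, there is an admissible $(t_k,u_k')$ with the same direction and cost such that $\|u_k'-u\|\le d(u_k,L)+o(t_k)$.*

(ii) *If $(t_k,u_k)$ is admissible with direction $u$ and cost $c$, and $d(u_k,L)=O(t_k)$, then $\bar p_K(a,u)\le c$.*

(iii) *If $p_K(a,\cdot)\le q_K(a,\cdot)$ on $\operatorname{ri}F$, then $K$ is exact for $a$.*

**Proof.** We may assume $z_0=0$.

(i) Choose finitely many points of $F$ whose convex hull contains a ball $\{v\in L:\|v-u\|\le\rho\}$ with $\rho>0$. By convexity of $d(\cdot,K)$, there is $M$ such that $d(tv,K)\le Mt^2$ for all $v$ in this ball and all small $t$. Let $\pi$ be the orthogonal projection onto $L$, and put

$$\theta_k=\frac{\|u-\pi u_k\|}{\rho}+\frac1k,\qquad v_k=u+\frac{1-\theta_k}{\theta_k}(u-\pi u_k).$$

Then $\theta_k\to0$, and $v_k$ is in the ball for large $k$. Take $v_k'$ with $t_kv_k'\in K$ and $\|v_k'-v_k\|\le Mt_k$. The vector

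$$u_k'=(1-\theta_k)u_k+\theta_kv_k'=u+(1-\theta_k)(u_k-\pi u_k)+o(t_k)$$

satisfies $t_ku_k'\in K$. The cost is unchanged because $a$ vanishes on $L$.

(ii) If $u\in\operatorname{ri}F$, the sequence $2(u_k'-u)/t_k$ from (i) is bounded. A cluster point $w$ belongs to $T_1^2(K,0,u)$ and satisfies $\langle a,w\rangle=c$. So $p_K(a,u)\le c$.

In general, fix $u_0\in\operatorname{ri}F$ and $w_0\in A_1^2(K,0,u_0)$. Choose $w_k\to w_0$ with $t_ku_0+\frac12t_k^2w_k\in K$. For $\lambda\in(0,1)$, the vectors

$$(1-\lambda)u_k+\lambda\left(u_0+\tfrac12t_kw_k\right) \tag{1}$$

give an admissible sequence with direction $(1-\lambda)u+\lambda u_0\in\operatorname{ri}F$ and cost $(1-\lambda)c+\lambda\langle a,w_0\rangle$. Their distance to $L$ is $O(t_k)$. Apply the first case and let $\lambda\to0$.

(iii) For any admissible sequence, (1) and the hypothesis give $p_K(a,(1-\lambda)u+\lambda u_0)\le(1-\lambda)c+\lambda\langle a,w_0\rangle$. Let $\lambda\to0$. □

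Now let $x_0$ be feasible for (P), and put $z_0=-g(x_0)$ and $\Phi=(f,g,h)$. Assume

$$\Phi(x)=\Phi(x_0)+\Phi'(x_0)(x-x_0)+O(\|x-x_0\|^2). \tag{2}$$

This covers $C^{1,1}$ maps and the l-stable maps of [1,18]. Let $D_2\Phi(x_0,v)$ be the set of cluster points of

$$2t^{-2}\big(\Phi(x_0+tv')-\Phi(x_0)-t\Phi'(x_0)v'\big)\quad\text{as }t\to0^+,\ v'\to v.$$

Let $\Lambda$ be the convex cone of all $\ell=(c^*,a,h^*)\in C^*\times T^*\times W$ such that $\langle\ell,\Phi'(x_0)(x-x_0)\rangle\ge0$ for $x\in S$. A nonzero $v\in T(S,x_0)$ is *critical* if $f'(x_0)v\in-C$, $-g'(x_0)v\in T$ and $h'(x_0)v=0$. For such $v$ and $\ell\in\Lambda$, we have $-g'(x_0)v\in T\cap a^\perp$.

Part (i) of the next theorem is the standard second subderivative argument; compare [2, Theorem 3.3] for smooth scalar problems.

**Theorem 3.1.** (i) *Assume (2). Suppose that for every critical $v$ and every $y\in D_2\Phi(x_0,v)$ there is $\ell=(c^*,a,h^*)\in\Lambda$ such that $K$ is exact for $a$ and*

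$$\langle\ell,y\rangle+\bar p_K(a,-g'(x_0)v)>0. \tag{3}$$

*Then $x_0$ is a local firm solution of order 2.*

(ii) *Suppose that $q_K(a,u_0)<\delta\bar p_K(a,u_0)$ for some unit $u_0\in F$ and $\delta\in(0,1]$. Take $X=S=Z$, $C=\mathbb R_+$, $g=-\mathrm{id}$ and $h=0$. There is a $C^{1,1}$ function $f:Z\to\mathbb R$ such that $z_0$ is not a local weak solution, although $\ell=(1,a,0)\in\Lambda$ satisfies (3) for all critical $v$ and all $y\in D_2\Phi(z_0,v)$, even with $\delta\bar p_K$ in place of $\bar p_K$.*

**Proof.** (i) Otherwise there are feasible points $x_k=x_0+t_kv_k$ with $t_k\to0^+$, $\|v_k\|=1$ and $d(f(x_k)-f(x_0),-C)=o(t_k^2)$. Along a subsequence, $v_k$ tends to a critical $v$, and the second-order quotients $y_k$ tend to some $y\in D_2\Phi(x_0,v)$. Take the corresponding $\ell$, and put $u_k=(g(x_0)-g(x_k))/t_k$. Then $z_0+t_ku_k\in K$ and

$$\tfrac12t_k^2\langle\ell,y_k\rangle\le\langle\ell,\Phi(x_k)-\Phi(x_0)\rangle\le o(t_k^2)-t_k\langle a,u_k\rangle.$$

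Hence $\langle\ell,y\rangle+q_K(a,-g'(x_0)v)\le0$, contradicting (3) and exactness.

(ii) Let $z_0=0$, choose $q_K(a,u_0)<\rho<\delta\bar p_K(a,u_0)$, and set

$$f(z)=\langle a,z\rangle+\tfrac12\big(Nd(z,\mathbb R_+u_0)^2-\rho\|z\|^2\big).$$

The critical directions are the nonzero elements of $F$. For unit $v\in F$ we need

$$Nd(v,\mathbb R_+u_0)^2-\rho+\delta\bar p_K(a,v)>0.$$

This holds near $u_0$ by lower semicontinuity, and elsewhere if $N$ is large. An admissible sequence with direction $u_0$ and cost $c<\rho$ gives $2f(t_ku_k)/t_k^2\to c-\rho<0$. □

In the situation of (ii), part (i) shows that $z_0$ is a local firm solution of order 2 for the same $f$ on every twin of $K$ that is exact for $a$.

## 4. Sharp orders of contact

For a closed convex cone $T$ and $a\in T^*$, put

$$\mu(t)=t+\max\{d(v,L):v\in T,\ \|v\|\le1,\ \langle a,v\rangle\le t\},\qquad t>0.$$

This is a variant of the facial residual functions of Lourenço [11]. Compactness gives $\mu(t)\to0$ as $t\to0^+$. Scaling $v$ shows that $\mu(t)/t$ is nonincreasing.

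**Definition 4.1.** A parabolically derivable closed convex set $K_0$ with contingent cone $T$ at $z_0$ is a *model* for $a$ if, for every $u\in F$, there are points $y_t=z_0+tu+O(t^2)$ in $K_0$ such that, for each $M$,

$$\langle a,z-y_t\rangle\ge-O(t^3)\quad\text{uniformly for }z\in K_0\cap\Omega_t(u,M). \tag{4}$$

**Example 4.1.** Every $C^2$-cone reducible closed convex set is a model for all $a\in T^*$. Indeed, let $K_0=G^{-1}(Q)$ near $z_0$, where $Q$ is a closed convex cone, $G$ is $C^2$, $G(z_0)=0$ and $G'(z_0)$ is onto. Such a set is parabolically derivable [4, Section 3.4.4], and $a=G'(z_0)^*\lambda$ with $\lambda\in Q^*$. For $u\in F$, the implicit function theorem gives $y_t=z_0+tu+O(t^2)$ with $G(y_t)=tG'(z_0)u$. For $z\in K_0\cap\Omega_t(u,M)$,

$$0\le\langle\lambda,G(z)-G(y_t)\rangle=\langle a,z-y_t\rangle+O(t^3).$$

**Example 4.2.** Suppose that $\langle a,e\rangle=1$ for some $e\in T$. Let $z_0=0$ and

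$$K_T=\{z\in T:\langle a,z\rangle\ge\|z\|^2\}.$$

If $u\in T$ and $\langle a,u\rangle>0$, then $K_T$ and $T$ coincide on $\Omega_t(u,M)$ for small $t$. Hence $T(K_T,0)=T$, and $A_1^2=T_1^2=T(T,u)$ for such $u$. For $u\in F$,

$$A_1^2(K_T,0,u)=T_1^2(K_T,0,u)=\{w\in T(T,u):\langle a,w\rangle\ge2\|u\|^2\}.$$

The inclusion of $T_1^2$ in the last set is immediate. For $w$ in that set, take $w_t\to w$ with $tu+\frac12t^2w_t\in T$. For each $\delta>0$, adding $\delta t^2e$ gives a point of $K_T$ for small $t$. Thus $w\in A_1^2$ by closedness.

It follows that $p_{K_T}(a,u)=\bar p_{K_T}(a,u)=2\|u\|^2$. The points $y_t=tu+(t^2\|u\|^2+Nt^3)e$, with $N$ large, lie in $K_T$ for small $t$ and satisfy (4). So $K_T$ is a model for $a$.

**Theorem 4.1.** *A closed convex set $K$ is exact for $a$ in each of the following cases:*

(i) *$K$ is parabolically derivable and $\mu(t)=O(t)$;*

(ii) *$K$ has contact $o(t^3/\mu(t))$ with a model $K_0$ for $a$.*

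**Proof.** Let $z_0=0$. An admissible sequence has $u_k\in T$ bounded and $\langle a,u_k\rangle=O(t_k)$. Dividing $u_k$ by a constant, we obtain

$$d(u_k,L)=O(\mu(t_k)). \tag{5}$$

So (i) follows from Lemma 3.1(ii).

In case (ii), $K$ is parabolically derivable by Proposition 2.1, since $\mu(t)\ge t$. Note that $p_K(a,0)=0$. By Lemma 3.1(iii), it suffices to prove $p_K(a,u)\le c$ for an admissible sequence with direction $u\in\operatorname{ri}F\setminus\{0\}$ and cost $c$. By (5) and Lemma 3.1(i), we may assume $\|u_k-u\|=O(\mu(t_k))$.

Put $\lambda_k=t_k/\mu(t_k)\in(0,1]$. Then $t_k^3/\mu(t_k)=\lambda_kt_k^2$ and $t_k^3=o(\lambda_kt_k^2)$. Choose $y_k'\in K$ with $\|y_k'-y_{t_k}\|=o(\lambda_kt_k^2)$. The point

$$z_k=y_k'+\lambda_k(t_ku_k-y_k')$$

lies in $K$ and equals $t_ku+O(t_k^2)$. Hence there is $z_k'\in K_0$ with $\|z_k'-z_k\|=o(\lambda_kt_k^2)$. By (4),

$$\lambda_k\langle a,t_ku_k-y_k'\rangle=\langle a,z_k'-y_{t_k}\rangle+o(\lambda_kt_k^2)\ge-o(\lambda_kt_k^2).$$

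Thus $\limsup 2\langle a,y_k'\rangle/t_k^2\le c$. A cluster point $w$ of the bounded sequence $2(y_k'-t_ku)/t_k^2$ lies in $T_1^2(K,0,u)$ and satisfies $\langle a,w\rangle\le c$. □

We now prove the matching lower bound. A *modulus* is a nondecreasing function $\varepsilon:(0,1]\to(0,\infty)$ such that $\varepsilon(0^+)=0$ and $\varepsilon(t)/t$ is nonincreasing.

**Theorem 4.2.** *Let $T$ be a closed convex cone, $a\in T^*$, and $\varepsilon$ a modulus with*

$$\limsup_{t\to0^+}\varepsilon(t)\mu(t)/t>0. \tag{6}$$

*For every $\delta>0$ there are a closed convex set $K$ having contact $O(t^2\varepsilon(t))$ with the model $K_T$, and a unit $u\in F$, such that $q_K(a,u)<\delta\bar p_K(a,u)$. If the upper limit in (6) is infinite, $K$ can be chosen with $q_K(a,\cdot)=0$ on $F$.*

**Proof.** If $a$ vanishes on $T$, or if $F=\{0\}$, then $\mu(t)=O(t)$, contrary to (6). So $F\neq\{0\}$, and $e$ and $K_T$ exist as in Example 4.2.

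Use an orthonormal basis of $L^\perp$ and pass to a subsequence in (6). We obtain a unit $b\in L^\perp$, numbers $s_k\to0^+$ and vectors $v_k\in T$ such that

$$v_k\to v\in F,\qquad\langle a,v_k\rangle\le s_k,\qquad\varepsilon(s_k)\langle b,v_k\rangle/s_k\to N\in(0,\infty].$$

We may take $N=\infty$ if the upper limit is infinite. For $\beta>0$, define the closed convex set

$$K=\{z\in T:\ \langle a,z\rangle+\beta\varepsilon(\tau)\langle b,z\rangle\ge2\tau\|z\|-\tau^2\ \text{ for all }\tau\in(0,1]\}. \tag{7}$$

*Step 1: contact with $K_T$.* First let $u\in T$ with $\langle a,u\rangle>0$. Choose $\tau_0\in(0,1]$ with $(\beta\varepsilon(\tau_0)+2\tau_0)\|u\|<\langle a,u\rangle$. For small $t$, every $z\in\Omega_t(u,M)$ satisfies the inequalities in (7) with $\tau\le\tau_0$. It also satisfies those with $\tau\ge\tau_0$, since all terms except $\tau^2$ are $O(t)$. Thus $K$, $K_T$ and $T$ coincide on this region. In particular, $T(K,0)=T$.

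Next let $u\in F\setminus\{0\}$ and $z\in T\cap\Omega_t(u,M)$. Put $\varphi(z)=\langle a,z\rangle-\|z\|^2$ and $z'=z+Dt^2\varepsilon(t)e$. For fixed $D>0$ and small $t$, uniformly in $z$,

$$z'\in T,\qquad|\langle b,z'\rangle|\le(M+1)t^2,\qquad\varphi(z')\ge\varphi(z)+\tfrac12Dt^2\varepsilon(t).$$

If $z\in K$, the choice $\tau=\|z\|$ gives $\varphi(z)\ge-\beta Mt^2\varepsilon(\|z\|)\ge-O(t^2\varepsilon(t))$. So $z'\in K_T$ when $D$ is large.

If $z\in K_T$, choose $c\ge\max\{1,8\|u\|\}$ with $c^2\ge2\beta\varepsilon(1)(M+1)$. For $\tau\ge ct$, the right side of (7) at $z'$ is at most $-\tau^2/2$, and the inequality holds. For $\tau\le ct$, the right side is at most $\|z'\|^2$, and

$$\beta\varepsilon(\tau)|\langle b,z'\rangle|\le\beta c(M+1)t^2\varepsilon(t)\le\varphi(z')$$

when $D\ge2\beta c(M+1)$. So $z'\in K$.

This proves contact $O(t^2\varepsilon(t))$. By Proposition 2.1, $\bar p_K(a,u)=2\|u\|^2$ on $F$.

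*Step 2: estimate of $q_K$.* Fix a unit $u\in\operatorname{ri}F$, and choose $\sigma\in(0,1]$ with $u-\sigma v\in F$. Put

$$u_k=(u-\sigma v)+\sigma v_k+4s_ke\in T.$$

Then $u_k\to u$, $4s_k\le\langle a,u_k\rangle\le5s_k$, and $\varepsilon(s_k)\langle b,u_k\rangle/s_k\to\sigma N$.

Let $0<R<\beta\sigma N/4$, $t_k=Rs_k$ and $z_k=t_ku_k$. For large $k$ we have $\|z_k\|\le2t_k$ and $\langle b,z_k\rangle>0$. If $\tau\le s_k$, then $\langle a,z_k\rangle\ge4s_kt_k\ge2\tau\|z_k\|$. If $\tau\ge s_k$, then

$$\beta\varepsilon(\tau)\langle b,z_k\rangle\ge4Rs_kt_k=4t_k^2\ge\|z_k\|^2\ge2\tau\|z_k\|-\tau^2.$$

Therefore $z_k\in K$, and $q_K(a,u)\le10/R$. Taking $\beta$ large proves the first assertion. If $N=\infty$, then $R$ is arbitrary for every unit $u\in\operatorname{ri}F$. Homogeneity and lower semicontinuity give $q_K(a,\cdot)=0$ on $F$. □

**Corollary 4.1.** *Let $T$ be a closed convex cone and $a\in T^*$. Consider closed convex sets with contingent cone $T$.*

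(i) *For a modulus $\varepsilon$, all such sets having contact $O(t^2\varepsilon(t))$ with some model for $a$ are exact for $a$ if and only if $t^2\varepsilon(t)=o(t^3/\mu(t))$.*

(ii) *All such sets that are parabolically derivable are exact for $a$ if and only if $\mu(t)=O(t)$.*

(iii) *If $T$ is semialgebraic, the property in (ii) holds for every $a\in T^*$ if and only if $T$ is polyhedral.*

**Proof.** Part (i) combines Theorems 4.1 and 4.2. In (ii), sufficiency is Theorem 4.1(i). If $\mu(t)/t$ is unbounded, then $\varepsilon(t)=(t/\mu(t))^{1/2}$ is a modulus for which the upper limit in (6) is infinite. This proves necessity.

For (iii), note that $\mu(t)=O(t)$ is equivalent to the existence of $D>0$ with

$$d(v,L)\le D\langle a,v\rangle\quad\text{for all }v\in T.$$

For polyhedral $T$ this holds on finitely many generators, and hence on $T$.

Conversely, suppose that it holds for every $a$. Each $a'\in L^\perp$ with $\|a'-a\|<1/D$ then belongs to $T^*$ and exposes the same face $F$. The points $u-a'$, with $u\in\operatorname{ri}F$ and $a'$ as above, form a nonempty open set. The projection of $u-a'$ onto $T$ is $u$, so each such point determines $a'$ and $F$. Distinct exposed faces thus give disjoint open sets, and there are only countably many of them.

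The orthogonal projectors onto their spans form a semialgebraic set, by the Tarski–Seidenberg theorem. Being countable, this set is finite. Since $F=T\cap L$, there are finitely many exposed faces. Let $a_1,\dots,a_j$ expose the proper ones. Each $a_i$ is positive on $\operatorname{ri}T$, and some $a_i$ vanishes at each relative boundary point. Hence $T=\{v\in\operatorname{span}T:\langle a_i,v\rangle\ge0\text{ for all }i\}$. □

## 5. Semidefinite constraints

Let $Z=\mathbb S^n$ be the space of symmetric matrices with the trace inner product, where $n=m+r$ and $m,r\ge1$. Write

$$z=[P_z,B_z,A_z]=\begin{pmatrix}P_z&B_z\\B_z^\top&A_z\end{pmatrix},\qquad A_z\in\mathbb S^r,\qquad z_0=[I,0,0].$$

A congruence brings any positive semidefinite matrix of corank $r$ to this form. Near $z_0$, the cone $\mathbb S^n_+$ is given by

$$\Sigma(z):=A_z-B_z^\top P_z^{-1}B_z\succeq0,$$

so it is a model by Example 4.1. Its tangent sets are well known [4, Section 5.3], [16]. We have $T=\{u:A_u\succeq0\}$ and, for $u\in T$,

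$$A_1^2=T_1^2=\{w:\eta^\top A_w\eta\ge2\|B_u\eta\|^2\text{ for all }\eta\in\ker A_u\}. \tag{8}$$

The elements of $T^*$ are $[0,0,V]$ with $V\succeq0$, and we identify them with $V$. Then $L=\{u:A_uV=0\}$ and $F=T\cap L$. Every twin $K$ of $\mathbb S^n_+$ satisfies

$$\bar p_K(V,u)=p_K(V,u)=2\langle V,B_u^\top B_u\rangle,\qquad u\in F. \tag{9}$$

If $r=1$ or $V=0$, every twin is exact by Theorem 4.1(i). From now on, let $r\ge2$.

**Theorem 5.1.** *Let the closed convex set $K$ be a twin of $\mathbb S^n_+$ at $z_0$. Then $K$ is exact for every $V\succeq0$ of rank at least two. It is also exact for $\eta\eta^\top$ for a residual set of unit vectors $\eta\in\mathbb R^r$.*

**Proof.** *Step 1: uniformity near generic rank-one directions.* We use Osgood's classical category argument. For $B\in\mathbb R^{m\times r}$ and $\xi\in\mathbb R^r$, put

$$\Gamma(t,B,\xi)=z_0+t[0,B,\xi\xi^\top]+t^2[0,0,B^\top B].$$

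By (8), $d(\Gamma(t,B,\xi),K)=o(t^2)$ for fixed $B$ and $\xi$. For fixed $B$ and $i\in\mathbb N$, the closed sets

$$Q(B,i,j)=\{\xi:d(\Gamma(t,B,\xi),K)\le t^2/i\text{ for all }t\in(0,1/j]\},\qquad j\in\mathbb N,$$

therefore cover $\mathbb R^r$. By Baire's theorem, $\bigcup_j\operatorname{int}Q(B,i,j)$ is open and dense. Let $G$ be the intersection of these unions over all $i$ and all rational $B$. Then

$$d(\Gamma(t_k,B,\xi_k),K)=o(t_k^2)\quad\text{if }B\text{ is rational},\ t_k\to0^+,\ \xi_k\to\xi\in G. \tag{10}$$

Call a unit vector $\eta$ *good* if $G\cap\eta^\perp$ spans $\eta^\perp$.

*Step 2: good vectors are residual in the unit sphere $S_E$ of every subspace $E\subset\mathbb R^r$ with $\dim E\ge2$.* Define

$$\Psi:S_E\times\mathbb R^r\to\mathbb R^r,\qquad\Psi(\eta,x)=x-\langle x,\eta\rangle\eta.$$

The derivative in $x$ has range $\eta^\perp$. The derivative in $\eta$ along $\zeta\in E\cap\eta^\perp$ has $\eta$-component $-\langle x,\zeta\rangle$. Since $\dim E\ge2$, the map $\Psi$ is a submersion on a dense open set. Preimages of dense open sets are thus dense and open, and $\Psi^{-1}(G)$ is residual.

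By the Kuratowski–Ulam theorem [10, Theorem 8.41], a residual subset of a product of Polish spaces has residual sections over a residual set of parameters. Hence $G\cap\eta^\perp$ is dense in $\eta^\perp$ for a residual set of $\eta\in S_E$. These $\eta$ are good.

*Step 3: $K$ is exact for $\eta\eta^\top$ when $\eta$ is good.* Let $(t_k,u_k)$ be admissible for this multiplier, with direction $u$ and cost $2c$. By (9), we must show $c\ge\|B_u\eta\|^2$.

Choose a basis $\xi_1,\dots,\xi_{r-1}$ of $\eta^\perp$ in $G$, and write

$$A_{u_k}\eta=\alpha_k\eta+\sum_l\beta_{kl}\xi_l.$$

We have $\alpha_k/t_k\to c$. As $A_{u_k}\succeq0$, also $\|A_{u_k}\eta\|^2\le\|A_{u_k}\|\alpha_k=O(t_k)$. After passing to a subsequence, $\sum_l\beta_{kl}^2/t_k\to D<\infty$.

We cancel the terms $\beta_{kl}\xi_l$ by a convex combination in $K$. Fix a rational $B$ and $\lambda\in(0,1)$, and put

$$\nu=\frac{\lambda(r-1)}{1-\lambda},\qquad\xi_{kl}=\xi_l-\nu\beta_{kl}\eta.$$

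Since $\xi_{kl}\to\xi_l$, (10) gives points $z_{kl}=\Gamma(t_k,B,\xi_{kl})+o(t_k^2)$ in $K$. Define $u_k'$ by

$$z_0+t_ku_k'=\lambda(z_0+t_ku_k)+\frac{1-\lambda}{r-1}\sum_lz_{kl}\in K.$$

Then $u_k'$ converges to some $u'$ with $B_{u'}=\lambda B_u+(1-\lambda)B$. Moreover, $\xi_{kl}\xi_{kl}^\top\eta=-\nu\beta_{kl}\xi_l+\nu^2\beta_{kl}^2\eta$, whence

$$A_{u_k'}\eta=\lambda\Big(\alpha_k+\nu\sum_l\beta_{kl}^2\Big)\eta+(1-\lambda)t_kB^\top B\eta+o(t_k).$$

Thus $(t_k,u_k')$ is admissible and $d(u_k',L)=O(t_k)$. Lemma 3.1(ii) and (9) yield

$$\|(\lambda B_u+(1-\lambda)B)\eta\|^2\le\lambda(c+\nu D)+(1-\lambda)\|B\eta\|^2.$$

Let $B\to B_u$ through rational matrices. We obtain $\|B_u\eta\|^2\le c+\nu D$. The number $D$ does not depend on $\lambda$, so letting $\lambda\to0$ proves the claim. With Step 2 for $E=\mathbb R^r$, this gives the last assertion of the theorem.

*Step 4: higher ranks.* Let $E$ be the range of $V$, with $\dim E\ge2$. By Step 2, the convex cone generated by the matrices $\eta\eta^\top$, with $\eta\in S_E$ good, is dense in the cone of positive semidefinite matrices with range in $E$. It therefore contains the relative interior of that cone, and in particular $V$.

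Write $V=\sum_lc_l\eta_l\eta_l^\top$ as a finite sum with $c_l>0$ and good $\eta_l\in S_E$. If $u\in T$ and $A_uV=0$, then $A_u\eta_l=0$ for all $l$. Superadditivity of the lower limit and Step 3 give

$$q_K(V,u)\ge\sum_lc_l\,q_K(\eta_l\eta_l^\top,u)=2\sum_lc_l\|B_u\eta_l\|^2=\bar p_K(V,u).\qquad\square$$

**Corollary 5.1.** *In (P), assume (2), and let $K$ be a twin of $\mathbb S^n_+$ at $z_0=-g(x_0)$. If some element of $\Lambda$ has a matrix component of rank at least two, then Theorem 3.1(i) holds without its exactness requirement.*

**Proof.** By (9), the left side of (3) is linear in $\ell\in\Lambda$. Adding a small positive multiple of the given element preserves (3) and makes the rank at least two. Apply Theorem 5.1. □

We turn to rank one. After a rotation and scaling, $V=e_1e_1^\top$, where $e_1,\dots,e_r$ is the standard basis of $\mathbb R^r$. For $y\in\mathbb R^m$ and unit $\eta\in\mathbb R^r$, put

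$$z(y,\eta)=y^\top P_zy+2y^\top B_z\eta+\eta^\top A_z\eta,\qquad\theta(\eta)=d(\eta,\mathbb Re_1).$$

For $0<\alpha\le\frac12$, let $K_\alpha$ consist of all $z\in\mathbb S^n$ satisfying

$$z(y,\eta)\ge0\quad\text{whenever }\|\eta\|=1,\ \|y\|^\alpha\le\theta(\eta), \tag{11}$$

$$z(y,e_1)+\|y\|^\alpha(A_z)_{12}\ge0\quad\text{whenever }\|y\|\le1. \tag{12}$$

This is a closed convex cone containing $z_0$. It is semialgebraic if $\alpha$ is rational.

**Theorem 5.2.** *Let $m\ge1$, $r\ge2$ and $V=e_1e_1^\top$.*

(i) *Every closed convex set having contact $o(t^{5/2})$ with $\mathbb S^n_+$ at $z_0$ is exact for $V$.*

(ii) *$K_\alpha$ has contact $O(t^{2+\alpha})$ with $\mathbb S^n_+$ at $z_0$. In particular, they are twins.*

(iii) *If $\alpha<\frac12$, then $q_{K_\alpha}(V,\cdot)=0$ on $F$.*

(iv) *For every $\delta>0$ there is $u\in F$ with $q_{K_{1/2}}(V,u)<\delta\bar p_{K_{1/2}}(V,u)$.*

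**Proof.** (i) If $u\in T$ and $\|u\|\le1$, then $\|A_ue_1\|^2\le(A_u)_{11}$. This gives the familiar estimate $\mu(t)=O(\sqrt t)$; compare [17]. Apply Theorem 4.1(ii).

(ii) Fix $u\in T\setminus\{0\}$ and $M>0$. All estimates below are uniform for $z\in\Omega_t(u,M)$ and small $t$. For some $c>0$ we have $P_z\succeq I/2$, $\|B_z\|\le ct$ and $|(A_z)_{12}|\le ct$. Hence

$$z(y,\eta)\ge\tfrac12\|y\|^2-2ct\|y\|+\eta^\top A_z\eta. \tag{13}$$

First let $z\succeq0$. We claim that the left side of (12) is at least $-O(t^{2+\alpha})$ for $\|y\|\le1$.

If $A_ue_1\ne0$, then $(A_z)_{11}\ge\kappa t$ for some $\kappa>0$. The left side is then at least

$$\tfrac12\|y\|^2+t(\kappa-2c\|y\|-c\|y\|^\alpha).$$

This is nonnegative on a fixed neighborhood of $y=0$, and for the other $\|y\|\le1$ when $t$ is small.

If $A_ue_1=0$, then $|(A_z)_{12}|\le Mt^2$. Put $c'=\max\{8c,2\sqrt M\}$. For $\|y\|\ge c't$, (13) gives $z(y,e_1)\ge\|y\|^2/4\ge Mt^2$. For $\|y\|\le c't$, the left side of (12) is at least $-M(c't)^\alpha t^2$. The claim follows.

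Consequently, $z+Dt^{2+\alpha}I\in K_\alpha$ for a suitable constant $D$. This also shows $T\subset T(K_\alpha,z_0)$. The reverse inclusion follows from (11) with $y=0$.

Now let $z\in K_\alpha$. Write $\Sigma(z)=tA_u+R$, where $\|R\|=O(t^2)$. For unit $\eta$, the vector $y_\eta=-P_z^{-1}B_z\eta$ satisfies

$$\|y_\eta\|\le2ct,\qquad z(y_\eta,\eta)=\eta^\top\Sigma(z)\eta.$$

By (11), $\eta^\top\Sigma(z)\eta\ge0$ if $\theta(\eta)\ge(2ct)^\alpha$. Up to sign, the remaining $\eta$ satisfy $\|\eta-e_1\|=O(t^\alpha)$. If $A_ue_1\ne0$, then $\eta^\top\Sigma(z)\eta>0$ for these $\eta$ and small $t$. If $A_ue_1=0$, then (12) gives

$$R_{11}=z(y_{e_1},e_1)\ge-M(2ct)^\alpha t^2.$$

For the remaining $\eta$, it follows that

$$\eta^\top\Sigma(z)\eta\ge\eta^\top R\eta\ge R_{11}-O(t^{2+\alpha})\ge-O(t^{2+\alpha}).$$

In both cases $z+[0,0,Dt^{2+\alpha}I]\succeq0$ for a suitable $D$. This proves the contact estimate, and Proposition 2.1 applies.

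(iii) and (iv). Let $u\in\operatorname{ri}F$. Then $A_ue_1=0$, and $\eta^\top A_u\eta\ge2\kappa\theta(\eta)^2$ for some $\kappa>0$ and all unit $\eta$. Let $c$ now be the operator norm of $B_u$, and put

$$\sigma=2c(4ct)^{1-\alpha},\qquad u_t=u+\Big[0,\,0,\ \sigma(e_1e_2^\top+e_2e_1^\top)+\frac{\sigma^2}{\kappa}e_1e_1^\top\Big],\qquad z_t=z_0+tu_t.$$

Since $|\eta_2|\le\theta(\eta)$,

$$\eta^\top A_{u_t}\eta\ge2\kappa\theta(\eta)^2-2\sigma|\eta_1|\theta(\eta)+\sigma^2\eta_1^2/\kappa\ge\kappa\theta(\eta)^2.$$

For small $t$, (13) holds for $z_t$ with this $c$. It gives both (11) and (12) when $\|y\|\ge4ct$.

Let $\|y\|\le4ct$. Then $2ct\|y\|\le t\sigma\|y\|^\alpha$, which gives (12). If also $\|y\|^\alpha\le\theta(\eta)$, then

$$z_t(y,\eta)\ge t\big(\kappa\|y\|^{2\alpha}-2c\|y\|\big).$$

This is nonnegative for small $t$ if $\alpha<\frac12$, and also if $\alpha=\frac12$ and $\kappa\ge2c$. In these cases $z_t\in K_\alpha$, and

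$$q_{K_\alpha}(V,u)\le\lim_{t\to0^+}\frac{2\sigma^2}{\kappa t}=\begin{cases}0,&\alpha<\frac12,\\ 32c^3/\kappa,&\alpha=\frac12.\end{cases}$$

Lower semicontinuity now gives (iii). For (iv), choose $u$ with $c=\|B_ue_1\|=1$ and $\kappa$ large. Then $\bar p_{K_{1/2}}(V,u)=2$ by (9), while $q_{K_{1/2}}(V,u)\le32/\kappa$. □

By Theorem 3.1(ii), no positive fraction of the envelope-like term yields a valid sufficient condition on any $K_\alpha$ for this multiplier. We finish with the smallest instance.

**Example 5.1.** Let $n=3$, $z_0=\operatorname{diag}(1,0,0)$ and

$$f(z)=z_{22}-\tfrac12z_{12}^2+\tfrac18\|z-z_0\|^2.$$

If $z\succeq0$ and $z_{11}\le2$, then $z_{22}\ge z_{12}^2/2$, so $f(z)\ge\|z-z_0\|^2/8$. Thus $z_0$ is a local firm solution of order 2 on $\mathbb S^3_+$.

On the other hand, take $\sigma=2(4t)^{3/4}$. The preceding proof, with $c=1$ and $\kappa=\frac12$, shows that

$$z_t=\begin{pmatrix}1&t&0\\t&2t\sigma^2&t\sigma\\0&t\sigma&t\end{pmatrix}\in K_{1/4}$$

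for small $t$. Since $f(z_t)=-t^2/8+o(t^2)$, the point $z_0$ is not a local weak solution on $K_{1/4}$.

The two problems have the same objective, and their feasible sets are twins at $z_0$. Consider any condition that is valid for all closed convex constraint sets and sees the constraint set only through the sets of Definition 2.1 at $z_0$. Whatever derivatives of the data it uses, it cannot certify the first problem if it is a sufficient condition, and it cannot reject the second if it is a necessary one.
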